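\documentclass[11pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\clamp}{clamp}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
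\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Extremes with rough covariate effects: \\ minimax theory and a fourth source of error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}

\maketitle

\begin{abstract}
The error of tree-based Peaks-over-Threshold regression is usually split into a stochastic error, a bias and an approximation error, with an accurate threshold taken for granted. We prove that learning the threshold creates a fourth error, which no method can avoid and which can dominate the other three. Suppose that the tail has second-order parameter $\rho$, and that the tail index and the log-scale are functions of $d$ covariates which trees approximate in $L_q$ with order $s$. Then the minimax rate for the tail index and for extreme quantiles is $n^{-r+o(1)}$, where
\[
1/r=\max\big\{\,2+1/\rho+d/s,\ (1+1/\rho)\,d/(sq)\,\big\}.
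\]
In the second regime, the cost of the dimension and the cost of the tail approximation multiply. Functions of bounded variation fall in this regime as soon as $d>1+2\rho$. The rate is attained by a tree estimator whose threshold is extrapolated from very small leaves. On a compact parameter space with tail indices in $[\xi_L,\xi_U]$, we determine the exponent to first order in the dimension. For bounded variation, the dimension is then inflated if and only if $\xi_U/\xi_L>1+\rho$. Finally, no estimator adapts to $\rho$ and to the roughness without losing a power of $n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The largest insurance claims, rainfall amounts or financial losses often follow a power law whose exponent depends on covariates. This dependence is usually estimated by the Peaks-over-Threshold (POT) method \citep{davison1990}. One estimates a high conditional quantile, keeps the $k$ or so observations out of $n$ that exceed it, and fits a Pareto or Generalized Pareto (GP) model to them. The fit is increasingly done with trees \citep{farkas2024}, forests \citep{gnecco2024} and gradient boosting \citep{velthoen2023}, because these methods can follow covariate effects that jump or that are concentrated on small regions. This paper determines how accurately such rough effects can be learned in the tail.

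\paragraph*{Error bounds for tail regression.}
Without covariates, the best rate for the tail index is $n^{-\rho/(1+2\rho)}$, where $\rho>0$ measures the accuracy of the Pareto approximation \citep{hall1984,drees1998}. With $d$ covariates and parameters of H\"older smoothness $s$, one can use local estimators \citep{beirlant2004,gardes2008,daouia2011}. Balancing their variance against their two biases leads to the rate $n^{-r_0}$, where
\begin{equation}
\label{eq:r0}
1/r_0=2+1/\rho+d/s.
\end{equation}
The costs of the tail approximation and of the dimension add up.

For tree-based methods, \citet{farkas2024} obtain deviation bounds, and \citet{gnecco2024} prove consistency for smooth parameters. Our starting point is the study of gradient boosting by \citet{lhaut2026}. They split the $L_1$ error into a stochastic error, a bias and an approximation error. They bound the first two, assuming that the threshold is estimated with a uniformly small relative error, and they leave the third without a rate. Their decomposition suggests that \eqref{eq:r0} should extend to all functions which trees approximate with order $s$ in $L_1$, such as functions of bounded variation. The corresponding statement in mean regression is true.

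\paragraph*{A fourth source of error.}
For extremes, we show that this extension is false, and we find the correct rate. If trees approximate the parameters with order $s$ in $L_q$, the minimax exponent $r$ is given by
\begin{equation}
\label{eq:r}
\frac1r=\max\left\{2+\frac1\rho+\frac ds,\ \kappa\,\frac{d}{sq}\right\},
\qquad \kappa=1+\frac1\rho .
\end{equation}

The reason is the following. Such parameters can have spikes, each too small to contain more than a few observations, which together cover a fraction of about $n^{-sq/d}$ of the covariate space. No estimated threshold can follow them. In mean regression they cost about $n^{-sq/d}$, which is negligible. In a POT analysis, nearly every observation from a spike may exceed the threshold, so the spikes can supply a fraction $(n/k)\,n^{-sq/d}$ of the exceedances. We call this the \emph{interaction error}. Balancing it against the bias $(k/n)^\rho$ gives the second term of \eqref{eq:r}. Our lower bound shows that no other use of the data removes it.

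We prove two further results. The slowdown persists when all parameters are bounded, and it is then governed by the ratio of the largest to the smallest tail index. Moreover, the best threshold level cannot be learned from the data: adaptation costs a power of $n$. Without covariates it costs only a power of $\log\log n$ \citep{carpentier2015,boucheron2015}.

\paragraph*{Related ideas.}
We claim no novelty for the exponent $r_0$. To our knowledge, the second regime and the two further results are new. The closest observation in extremes seems to be that of \citet{li2026}, who find that a smoothly varying tail index inflates the smoothing bias of a local estimator. Changes of regime over Besov and bounded variation classes are known when the loss is an $L_{q'}$ norm with $q'>q$ \citep{donoho1996,delalamo2021}. That mechanism is absent here, since our loss is the $L_1$ norm and $q\ge1$. The spikes act instead like a contamination in the sense of \citet{huber1964}, and \citet{liu2019} show that contamination obstructs adaptation in density estimation.

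Our estimator uses the extrapolation of \citet{weissman1978} and the ratio of exceedance counts of \citet{carpentier2015}. Our lower bounds combine a variant of the two-point construction of \citet{hall1984} with moment matching \citep{lepski1999}. Matching moments on small clusters of a random design was used for variance estimation by \citet{shen2020} and \citet{aronow2026}.

\paragraph*{Outline.}
Section \ref{sec:framework} presents the model and the estimator. Section \ref{sec:theory} states the results, and Section \ref{sec:ccl} concludes. The notation, the auxiliary results and the proofs are in Appendices \ref{app:notation}, \ref{app:auxiliary} and \ref{app:proofs}.

\section{Peaks over a learned threshold}
\label{sec:framework}

We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair $(X,Y)$ with $X\in\XX=[0,1)^d$ and $Y>0$. For convenience, $n$ is even. Fix $0<\xi_L<\xi_U$, $\rho>0$ and $A\ge1$.

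\begin{assumption}[Second-order Pareto tail]
\label{ass:tail}
There are measurable functions $\mu:\XX\to\R$ and $\xi:\XX\to[\xi_L,\xi_U]$ such that, for all $x\in\XX$ and $y>0$,
\[
\left|\P(Y>y\mid X=x)-\big(y\,\ee^{-\mu(x)}\big)^{-1/\xi(x)}\right|
\le A\,\big(y\,\ee^{-\mu(x)}\big)^{-(1+\rho)/\xi(x)} .
\]
\end{assumption}

This is a conditional and scale-equivariant form of the condition of \citet{hall1984}. The function $\xi$ is the tail index and $\mu$ is the log-scale. The remainder may depend on $x$ in an arbitrary way. Let $u(x;p)$ be the conditional quantile of $Y$ of order $1-p$. Assumption \ref{ass:tail} gives, uniformly in $x$,
\begin{equation}
\label{eq:quantile}
\log u(x;p)=t_p(x)+O(p^\rho)\quad(p\to0),
\qquad t_p(x)=\mu(x)+\xi(x)\log(1/p).
\end{equation}

\paragraph*{Minimax risks.}
For a class $\cQ$ of laws of $(X,Y)$, the minimax risk for the tail index is
\[
\cR_n(\cQ)=\inf_{\wh\xi}\,\sup_{\cQ}\,\E\int_\XX|\wh\xi(x)-\xi(x)|\diff P_X(x).
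\]
For quantiles at or beyond the edge of the sample, we fix $\gamma\ge1$ and set
\[
\cR_n^{\gamma}(\cQ)=\inf_{\wh u}\,\sup_{\cQ}\,\E\int_\XX
\min\left\{1,\left|\log\frac{\wh u(x)}{u(x;n^{-\gamma})}\right|\right\}\diff P_X(x).
\]
The infima range over all estimators, whether or not they use a threshold.

\paragraph*{Trees at two resolutions.}
Let $\cD_j$ be the partition of $\XX$ into $2^{jd}$ dyadic cubes of side $2^{-j}$. These are the leaves of a regular binary tree of depth $jd$. Algorithm \ref{alg:main} uses a very deep tree for the threshold and a shallower one for the tail index.

\begin{algorithm}[h]
\caption{POT with trees at two resolutions}
\label{alg:main}
\begin{algorithmic}[1]
\Require A number $k\in[1,n]$ and an integer $j\ge0$.
\State Let $J$ be the largest integer with $N:=n2^{-Jd}\ge\ee^{\sqrt{\log n}}$, and let $p_0=N^{-1/2}$.
\State On each $B\in\cD_J$, let $\wh t_0$ and $\wh t_1$ be the empirical quantiles of orders $1-p_0$ and $1-p_0/\ee$ of $\{\log Y_i: i\le n/2,\ X_i\in B\}$. On $B$, set
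\[
\wt\xi=\clamp\big(\wh t_1-\wh t_0,[\xi_L,\xi_U]\big),\qquad
\wt\mu=\wh t_0-\wt\xi\log(1/p_0).
\]
\State Define the threshold $\wt u(x)=\ee^{\wt\mu(x)}(n/k)^{\wt\xi(x)}$.
\State On each $B\in\cD_j$, set
\[
\wh z=\clamp\left(\frac{\#\{i>n/2: X_i\in B,\ Y_i>\ee\,\wt u(X_i)\}}{\#\{i>n/2: X_i\in B,\ Y_i>\wt u(X_i)\}},\ [\ee^{-1/\xi_L},\ee^{-1/\xi_U}]\right).
\]
\Ensure $\wh\xi=-1/\log\wh z$.
\end{algorithmic}
\end{algorithm}

A quantity left undefined by an empty count is given any fixed value in its range. The first two steps have no tuning parameter. Their leaves hold only $n^{o(1)}$ observations, so for the choices of $k$ made below, a typical leaf contains no exceedance at all. The intermediate quantile is thus treated as an extreme one and obtained by extrapolation. The resulting threshold is crude, but the set on which it is badly wrong is very small, and this is the property that matters.

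\section{Minimax theory}
\label{sec:theory}

\subsection{Assumptions and discussion}

\begin{assumption}[Design]
\label{ass:design}
The covariate $X$ has a density with values in $[1/2,2]$.
\end{assumption}

The density is unknown and need not be smooth. Other bounds would only change the constants. All our lower bounds use the uniform design.

Let $\Pi_jf$ be the function obtained by averaging $f$ over each cube of $\cD_j$. Fix $s>0$, $q\in[1,\infty)$ and $M>0$.

\begin{assumption}[Approximation by trees]
\label{ass:trees}
For $f\in\{\mu,\xi\}$, we have $f\in L_q$ and
\[
\|f-\Pi_jf\|_q\le M2^{-js},\qquad j\ge0.
\]
\end{assumption}

We write $\cP=\cP(s,q,\rho)$ for the class of laws satisfying Assumptions \ref{ass:tail} to \ref{ass:trees}.

Up to the value of $M$, Assumption \ref{ass:trees} is implied by the translation bound $\|f(\cdot+h)-f\|_q\le M|h|^s$, where $s\le1$. This bound defines a ball of the Besov space $B^s_{q,\infty}$ when $s<1$, and a ball of the space of functions of bounded variation when $s=q=1$. H\"older functions satisfy it for every $q$. Our upper bounds apply to all these classes.

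Conversely, each function $f$ used in our lower bounds is constant on the cubes of some $\cD_J$ and satisfies $\|f-f_0\|_q\le M2^{-Js}/2$ for some constant $f_0$. If $s\le1/q$, this gives
\[
\|f(\cdot+h)-f\|_q\le C\min\{1,2^J|h|\}^{1/q}\,\|f-f_0\|_q\le CM|h|^s .
\]
Since $M$ is arbitrary, all the theorems below also hold for bounded variation balls and for Besov balls with $s\le 1/q$.

\subsection{Interaction error}

\begin{theorem}
\label{thm:four}
There is a constant $C$ such that, for all large $n$, all $k\in[1,n]$, all $j\ge0$ and all laws in $\cP$, Algorithm \ref{alg:main} satisfies
\begin{equation}
\label{eq:four}
\E\int_\XX|\wh\xi-\xi|\diff P_X
\le C\left\{\sqrt{\frac{2^{jd}}{k}}+\Big(\frac kn\Big)^{\rho}+2^{-js}+\frac nk\,\eps_n\right\},
\qquad \eps_n=n^{-sq/d}\,\ee^{C\sqrt{\log n}} .
\end{equation}
If $\wt u$ is replaced by the true quantile $u(\cdot\,;k/n)$, or by any fixed function within a factor $2$ of it, then \eqref{eq:four} holds without its last term.
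\end{theorem}

The first three terms are the stochastic error, the bias and the approximation error. They can all be made $O(n^{-r_0})$, so the familiar rate is attained when an oracle supplies the threshold. Our main result shows that the fourth term cannot be avoided without this oracle.

\begin{theorem}
\label{thm:minimax}
Let $r$ be given by \eqref{eq:r}. There is a constant $C$ such that, for all large $n$,
\[
n^{-r}\,\ee^{-C\sqrt{\log n}}\ \le\ \cR_n(\cP)\ \le\ n^{-r}\,\ee^{C\sqrt{\log n}} .
\]
The upper bound is attained by Algorithm \ref{alg:main} for suitable $k$ and $j$. For every $\gamma\ge1$, the same bounds hold for $\cR_n^\gamma(\cP)$.
\end{theorem}

For functions of bounded variation, the exponent is
\[
\frac1r=
\begin{cases}
d+2+1/\rho & \text{if } d\le1+2\rho,\\
d\,(1+1/\rho) & \text{if } d>1+2\rho .
\end{cases}
\]
In the second case, no estimator satisfies a bound made of the first three terms of \eqref{eq:four} at their best values. This includes gradient boosting with any base learner, parametrization and stopping rule. The assumption of a uniformly accurate threshold therefore has a real price: on rough classes, it is worth a power of $n$.

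\subsection{Compact parameter space}

The lower bound of Theorem \ref{thm:minimax} uses spikes on which $\mu$ is of order $\log n$. One may ask whether the new regime is only due to unbounded scales. It is not. Let $\cP_c$ be the subclass of $\cP$ on which $|\mu|\le1$, and set
\[
\kappa_c=\Big(1+\frac1\rho\Big)\Big(1-\frac{\xi_L}{\xi_U}\Big),
\qquad
\frac1{r_c}=\max\left\{2+\frac1\rho+\frac ds,\ \kappa_c\,\frac d{sq}\right\}.
\]

\begin{theorem}
\label{thm:compact}
\emph{(i)} There is a constant $C$ such that $\cR_n(\cP_c)\ge n^{-r_c}\,\ee^{-C\sqrt{\log n}}$ for all large $n$. The same holds for $\cR_n^\gamma(\cP_c)$.

\emph{(ii)} For every $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, $\rho$, $\xi_L$ and $\xi_U$, such that for all large $n$,
\[
\cR_n(\cP_c)\le n^{-(1-\eta)/\Theta},
\qquad
\Theta=\max\left\{C_\eta+\frac ds,\ \kappa_c\,\frac d{sq}\right\}.
\]
\end{theorem}

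The two bounds agree to first order as $d/s\to\infty$: the reciprocal of the exponent is equivalent to $(d/s)\max\{1,\kappa_c/q\}$. Since $\kappa_c>1$ if and only if $\xi_U/\xi_L>1+\rho$, this inequality decides whether the effective dimension of a bounded variation class is inflated.

As an example, take tail indices in $[0.1,0.3]$, as in the simulations of \citet{lhaut2026}, with $\rho=0.2$ and $d=10$. Lipschitz parameters allow the rate $n^{-1/17}$. For bounded variation, the exponent is at most $1/40$ on $\cP_c$ and equals $1/60$ on $\cP$.

The estimator in part (ii) uses a signed combination of exceedance counts over many thresholds. The weights are chosen so that the leading Pareto terms of all much heavier tails nearly cancel.

\subsection{Choice of the threshold level}

When $k$ decreases, the bias in \eqref{eq:four} decreases and the interaction error increases. Both are systematic errors of unknown size. The next result shows that the data cannot tell which of the two is present.

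Let $\cP_{\mathrm{ind}}(\rho')$ be the class of laws for which $X$ is uniform, $Y$ is independent of $X$, and Assumption \ref{ass:tail} holds with $\rho'$ in place of $\rho$. Let $\cP_{\mathrm{Par}}(s,q)$ be the class of laws for which $X$ is uniform, $Y$ given $X=x$ is exactly Pareto with index $\xi_L$ and scale $\ee^{\mu(x)}$, and $\mu$ satisfies Assumption \ref{ass:trees}. Note that $\cP_{\mathrm{Par}}(s,q)\subset\cP(s,q,\rho)$ for every $\rho$.

\begin{theorem}
\label{thm:adapt}
For every $\rho'>0$ there is $c>0$ such that, for all large $n$,
\[
\cR_n\big(\cP_{\mathrm{ind}}(\rho')\cup\cP_{\mathrm{Par}}(s,q)\big)\ge c\,(\log n)^{-q}\,n^{-r'},
\qquad r'=\frac{2sq}{d}\cdot\frac{\rho'}{1+\rho'} .
\]
\end{theorem}

Suppose that $sq<d/2$, as for bounded variation in dimension $d\ge3$, and fix $\rho$. If $\rho'$ is small enough, then $r'$ is smaller than both $r$ and $\rho'/(1+2\rho')$. Every estimator then misses the minimax rate by a power of $n$, either on $\cP(s,q,\rho)$ or on $\cP_{\mathrm{ind}}(\rho')$. This applies in particular to thresholds chosen by cross-validation or by a stability criterion.

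\section{Conclusion}
\label{sec:ccl}

We have found the minimax exponent for the conditional tail index and for extreme conditional quantiles over the approximation classes of regular trees. Besides the three usual errors, it reflects a fourth one, caused by small regions of large responses that no threshold can follow. This error makes the costs of the dimension and of the tail approximation multiply, and it rules out adaptation. It is kept at its minimal order by estimating the threshold crudely, at a much finer resolution than the tail index.

Several questions remain. We have not identified the subpolynomial factor in Theorem \ref{thm:minimax}. On the compact class, Theorem \ref{thm:compact} is sharp only to first order in $d/s$. We have treated only positive tail indices. Finally, Algorithm \ref{alg:main} was designed for the proof and has not been tested numerically, and we do not know whether GP gradient boosting above the same threshold attains the same rate.

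\appendix

\section{Notation}
\label{app:notation}

\begin{itemize}
\item $L=\log n$, $T=\log Y$, $a=1/\xi_U$ and $b=1/\xi_L$, so that $a<b$. We write $S(t\mid x)=\P(T>t\mid X=x)$.
\item A law on $\R$ with survival function $S$ is \emph{admissible} with parameters $(\mu,\xi)\in\R\times[\xi_L,\xi_U]$ if
\[
|S(t)-G(t)|\le A\,G(t)^{1+\rho}\quad\text{for all }t\in\R,\qquad G(t)=\ee^{-(t-\mu)/\xi}.
\]
Since $A\ge1$, the inequality is automatic where $G\ge1$. Assumption \ref{ass:tail} says that $S(\cdot\mid x)$ is admissible, and we write $G(\cdot\mid x)$ for its exponential part.
\item $\Exp(\alpha)$ is the exponential law of rate $\alpha$, or a variable with this law.
\item $|\cE|$ is the Lebesgue measure of a set $\cE$, and $\|\cdot\|_q$ is the $L_q$ norm for this measure. The Dirac mass at $x$ is $\mathbf{d}_x$.
\item $\clamp(y,I)$ is the point of the closed interval $I$ nearest to $y$.
\item $\TV\in[0,1]$ is the total variation distance and $\KL$ the Kullback--Leibler divergence.
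\item The positive constants $c$ and $C$, and those in $O(\cdot)$, may change from line to line. They depend only on $d,s,q,M,\rho,A,\xi_L,\xi_U$ and, where present, on $\gamma$, $\eta$ and $\rho'$.
\end{itemize}

\section{Auxiliary results}
\label{app:auxiliary}

The first three lemmas serve the upper bounds.

\begin{lemma}[The deep tree]
\label{lem:pilot}
For all large $n$ and every law in $\cP$, there is a non-random set $\cE$ with $|\cE|\le\eps_n=n^{-sq/d}\ee^{C\sqrt L}$ such that, with probability at least $1-1/n$,
\begin{equation}
\label{eq:pilot}
|\wt\mu(x)-\mu(x)|+L\,|\wt\xi(x)-\xi(x)|\le CL^{-1/4}\qquad\text{for all }x\notin\cE .
\end{equation}
\end{lemma}

\begin{proof}
We have $\ee^{\sqrt L}\le N<2^d\ee^{\sqrt L}$. Let
\[
\cE_0=\{|\mu-\Pi_J\mu|+|\xi-\Pi_J\xi|>L^{-2}\}.
\]
Call $B\in\cD_J$ good if $|\cE_0\cap B|\le|B|/N$. Let $\cE$ be the union of $\cE_0$ and of the cubes that are not good. By Markov's inequality and Assumption \ref{ass:trees},
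\[
|\cE|\le(N+1)|\cE_0|\le(N+1)(2ML^2)^q(N/n)^{sq/d}\le\eps_n .
\]

Fix a good cube $B$. Let $\mu_B$ and $\xi_B$ be the averages of $\mu$ and $\xi$ on $B$, and let $t_B(v)=\mu_B+\xi_B\log(1/v)$. Consider the four levels $v=p_0\exp(-i\pm L^{-5/4})$, $i\in\{0,1\}$. They satisfy $\log(1/v)=O(\sqrt L)$ and $v^\rho=O(L^{-3/2})$. For $x\in B\setminus\cE_0$, we thus have $G(t_B(v)\mid x)=v\exp\{O(L^{-3/2})\}$, and Assumption \ref{ass:tail} gives $S(t_B(v)\mid x)=v\{1+O(L^{-3/2})\}$. Given $X\in B$, the set $\cE_0$ has probability at most $4/N=4p_0^2=O(vL^{-3/2})$. Hence
\[
\P(T>t_B(v)\mid X\in B)=v\{1+O(L^{-3/2})\}.
\]

In the first half of the sample, the counts $\#\{X_i\in B\}$ and $\#\{X_i\in B,\ T_i>t_B(v)\}$ are binomial with means at least $cN^{1/2}$. By Chernoff's bound, each is within a factor $1\pm L^{-3/2}$ of its mean, except with probability $2\exp(-cN^{1/2}L^{-3})$. There are at most $5n$ such counts over all good cubes. For large $n$, all of them are therefore within this factor with probability at least $1-1/n$.

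On this event, the empirical survival function of $B$ equals $v\{1+O(L^{-3/2})\}$ at each of the four points $t_B(v)$. As $L^{-3/2}=o(L^{-5/4})$, it crosses the level $p_0\ee^{-i}$ between the two points associated with $i$. Thus $|\wh t_i-t_B(p_0\ee^{-i})|\le\xi_UL^{-5/4}$. It follows that $|\wt\xi-\xi_B|=O(L^{-5/4})$ and $|\wt\mu-\mu_B|=O(L^{-3/4})$ on $B$. The definition of $\cE_0$ now gives \eqref{eq:pilot}.
\end{proof}

\begin{lemma}[Ratio of leaf averages]
\label{lem:ratio}
Consider $n/2$ independent copies of a triple $(X,U,U')$, where $X$ satisfies Assumption \ref{ass:design} and $\E[U^2+U'^2]\le V$. Let $m(x)=\E[U\mid X=x]$ and $m'(x)=\E[U'\mid X=x]$. Let $\Lambda\ge1$, let $I\subset[0,\Lambda]$ be a closed interval, and let $z:\XX\to I$ be measurable. Suppose that, outside a set $\cE$,
\[
1/\Lambda\le m\le\Lambda\qquad\text{and}\qquad|m'-zm|\le\beta .
\]
On each $B\in\cD_j$, let $\wh z=\clamp\big(\sum_{X_i\in B}U_i'\big/\sum_{X_i\in B}U_i,\ I\big)$, or any point of $I$ if the denominator is not positive. Then, with $C_\Lambda$ depending only on $\Lambda$,
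\[
\E\|\wh z-z\|_1\le C_\Lambda\left\{\sqrt{\frac{2^{jd}V}{n}}+\beta+\|z-\Pi_jz\|_1+\int_\cE(1+|m|+|m'|)\diff x\right\}.
\]
\end{lemma}

\begin{proof}
Fix $B\in\cD_j$ and let $z_B\in I$ be the average of $z$ on $B$. Let $\wh D$ and $\wh D'$ be the empirical means of $U\I\{X\in B\}$ and $U'\I\{X\in B\}$, and let
\[
D=\int_{B\setminus\cE}m\diff P_X+P_X(B\cap\cE)\ge P_X(B)/\Lambda .
\]
If $\wh D\ge D/2$, then $|\wh z-z_B|\le2|\wh D'-z_B\wh D|/D$ on $B$. Otherwise $|\wh z-z_B|\le\Lambda\le2\Lambda|\wh D-D|/D$. In both cases,
\[
P_X(B)\,|\wh z-z_B|\le2\Lambda^2\big(|\wh D'-z_B\wh D|+|\wh D-D|\big).
\]
The means of the two variables on the right satisfy
\begin{align*}
|\E[\wh D'-z_B\wh D]|&\le\int_{B\setminus\cE}(\beta+\Lambda|z-z_B|)\diff P_X+\int_{B\cap\cE}(|m'|+\Lambda|m|)\diff P_X,\\
|\E[\wh D]-D|&\le\int_{B\cap\cE}(1+|m|)\diff P_X .
\end{align*}
Their variances are at most $4\Lambda^2\E[(U^2+U'^2)\I\{X\in B\}]/n$. Sum over the $2^{jd}$ cubes, apply the Cauchy--Schwarz inequality to the sum of the standard deviations, and use Assumption \ref{ass:design}.
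\end{proof}

When applying Lemma \ref{lem:ratio}, we use that $\|z-\Pi_jz\|_1\le2\|z-g\|_1$ for every function $g$ that is constant on the cubes of $\cD_j$.

For a polynomial $f(\zeta)=\sum_if_i\zeta^i$, let $f^\sharp(\zeta)=\sum_i|f_i|\zeta^i$. Note that $(f^\ell)^\sharp\le(f^\sharp)^\ell$ on $[0,\infty)$.

\begin{lemma}[A polynomial filter]
\label{lem:filter}
For $\theta>1$, $R>0$ and $\zeta_0\in(0,1)$, there is a real polynomial $f$ such that
\[
\theta^{-1}\le\frac{f(\zeta)}{\min\{\zeta,R\}}\le\theta\quad(\zeta_0\le\zeta\le1),
\qquad
f^\sharp(\zeta)\le\theta\zeta\quad(\zeta_0\le\zeta\le R/\theta).
\]
\end{lemma}

\begin{proof}
If $R\ge1$, take $f(\zeta)=\zeta$. Otherwise we use Mergelyan's theorem \citep[Theorem 20.5]{rudin1987}: on a compact subset of the plane with connected complement, a continuous function that is holomorphic in the interior is a uniform limit of polynomials. Apply it on the union of the disk $\{|\zeta|\le R\}$ and the segment $[R,1]$, to the function equal to $\zeta$ on the disk and to $R$ on the segment. This gives a polynomial $f$ with error at most $\eps$. By symmetry under conjugation, we may replace its coefficients by their real parts.

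By Cauchy's estimates, the $i$-th coefficient of $f(\zeta)-\zeta$ is at most $\eps R^{-i}$ in absolute value. Hence $f^\sharp(\zeta)\le\zeta+\eps/(1-1/\theta)$ on $[0,R/\theta]$. Both claims follow when $\eps$ is small enough.
\end{proof}

The remaining lemmas serve the lower bounds. For a small $p>0$, set
\begin{equation}
\label{eq:pair}
\delta=\rho a\,p^\rho,\qquad t_*=\frac{\log(1/p)}{b},\qquad\lambda=\frac{\delta}{b-\delta},\qquad\omega=\frac{p\lambda}{1+p\lambda},
\end{equation}
where $p$ is small enough that $b-\delta\ge a$. Let $H$ be the law of $t_*+\Exp(b-\delta)+\Exp(b)$, with independent summands, and let
\[
P_0=\Exp(b),\qquad P_1=(1-\omega)P_0+\omega H .
\]
Note that $\omega\le Cp^{1+\rho}\le C\delta^\kappa$. A contamination of this size suffices to change the tail index by order $\delta$.

\begin{lemma}[Two close laws]
\label{lem:pair}
The law $P_0$ is admissible with parameters $(0,1/b)$. The law $P_1$ is admissible with parameters $(\mu_1,1/(b-\delta))$, where $|\mu_1|\le C\delta\log(1/\delta)$. Moreover $\KL(P_0,P_1)\le p\delta^2/a^2$. The tail index of $P_1$ exceeds that of $P_0$ by at least $\delta/b^2$, and the same holds for their quantiles of any order $1-p'$ with $p'\le p/\ee$.
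\end{lemma}

\begin{proof}
The claim on $P_0$ is immediate. For $v\ge0$, the density of $H$ at $t_*+v$ is $(b/\lambda)(\ee^{-(b-\delta)v}-\ee^{-bv})$. As $\omega=(1-\omega)p\lambda$, the density of $P_1$ is
\begin{equation}
\label{eq:density}
(1-\omega)\,b\,\ee^{-bt}\,\ee^{\delta(t-t_*)_+},\qquad t\ge0 .
\end{equation}
Its survival function $S_1$ therefore coincides on $[t_*,\infty)$ with
\[
G(t)=c_1\,p\,\ee^{-(b-\delta)(t-t_*)},\qquad c_1=(1-\omega)(1+\lambda)\in[1,1+\lambda].
\]
This corresponds to $\mu_1=(\log c_1-\delta t_*)/(b-\delta)$, which has the stated size.

Now let $t=t_*-v$ with $v\ge0$, and let $\wt S(t)=(1-\omega)\ee^{-bt}+\omega$, so that $S_1(t)=\min\{1,\wt S(t)\}$. We have
\[
\frac{\wt S(t)}{G(t)}=\frac{\ee^{\delta v}+\lambda\ee^{-(b-\delta)v}}{1+\lambda}\in[1,\ee^{\delta v}],
\]
where the lower bound is Jensen's inequality. Since $\delta=p^\rho\cdot\rho a$, convexity gives
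\[
\ee^{\delta v}-1\le p^\rho(\ee^{\rho av}-1)\le G(t)^\rho .
\]
Hence $\min\{1,G\}\le S_1\le G+G^{1+\rho}$, and $P_1$ is admissible.

By \eqref{eq:density},
\[
\KL(P_0,P_1)=\log(1+p\lambda)-p\delta/b\le p(\lambda-\delta/b)\le p\delta^2/a^2 .
\]
Finally, $1/(b-\delta)-1/b\ge\delta/b^2$, and the two quantiles are $t_*+\log(p/p')/b$ and $t_*+\log(c_1p/p')/(b-\delta)$.
\end{proof}

We next place $P_0$ and $P_1$ in a plane of laws that also contains many admissible spikes. There are two cases. In the \emph{free case}, we put $\kappa_*=\kappa$. In the \emph{compact case}, we assume $\kappa_c>1$ and put $\kappa_*=\kappa_c$.

\begin{lemma}[A plane of spikes]
\label{lem:spikes}
Let $p\ge\ee/n$ be small enough. In both cases there are a constant $v_0\in(0,1/4)$, a number $w_*\in[\omega,v_0]$ with $\omega/w_*\le C\delta^{\kappa_*}$, and laws $W$ and $H'$, such that
\[
Q_{v,w}=(1-v-w)P_0+vW+wH'
\]
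has the following properties.
\begin{itemize}
\item[(a)] $Q_{0,0}=P_0$ and $\TV(Q_{0,\omega},P_1)\le n^{-2}$.
\item[(b)] For $(v,w)$ in $\Gamma=[1-2v_0,1-v_0]\times[0,w_*]$, the law $Q_{v,w}$ is admissible. Its log-scale satisfies $|\mu|\le CL$ in the free case and $|\mu|\le1$ in the compact case.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $v_0$ so small that $3v_0\le(1-2v_0)^{1+\rho}$ and $|\log(1-2v_0)|\le a$. On $\Gamma$, the three weights of $Q_{v,w}$ are non-negative. Let $S$ be its survival function. We will use the following observation twice:
\begin{equation}
\label{eq:bulk}
\text{if } S(t)\ge v\text{ and }G(t)\ge v,\quad\text{then}\quad|S(t)-G(t)|\le G(t)^{1+\rho}.
\end{equation}
This is automatic if $G(t)\ge1$. Otherwise $|S(t)-G(t)|\le1-v\le2v_0\le v^{1+\rho}$.

\emph{Free case.} Let $w_*=v_0$ and $t^*=t_*+2L/a$. Let $W$ be the law of $t^*+\Exp(b)$. Let $H'$ be obtained from $H$ by replacing its conditional law on $(t^*,\infty)$ by $W$. Then
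\[
\TV(Q_{0,\omega},P_1)\le\omega H((t^*,\infty))\le S_1(t^*)\le\ee^{-a(t^*-t_*)}=n^{-2}.
\]
On $[t^*,\infty)$, the function $S$ coincides with $G(t)=S(t^*)\ee^{-b(t-t^*)}$, and $S(t^*)\ge v$. For $t<t^*$, apply \eqref{eq:bulk}. The log-scale is $t^*+b^{-1}\log S(t^*)=O(L)$.

\emph{Compact case.} The condition $\kappa_c>1$ means that $a':=(1+\rho)a<b$. Let $W=\Exp(a)$ and $H'=H$, so that $Q_{0,\omega}=P_1$. For $\delta\le(b-a')/2$, Markov's inequality applied to $\ee^{a'T}$ gives $H((t,\infty))\le C_0\ee^{-a'(t-t_*)}$ for all $t$, with a constant $C_0\ge1$. Let $w_*=v_0\,\ee^{-a't_*}/C_0$. Then
\[
\omega/w_*\le Cp^{1+\rho-a'/b}=Cp^{(1+\rho)(1-a/b)}\le C\delta^{\kappa_c}.
\]
Let $G(t)=v\ee^{-at}$, which corresponds to $\xi=\xi_U$ and $\mu=a^{-1}\log v\in[-1,0]$. For $t\ge0$,
\[
0\le S(t)-G(t)\le2v_0\ee^{-bt}+v_0\ee^{-a't}\le3v_0\ee^{-a't}\le G(t)^{1+\rho}.
\]
For $t<0$, apply \eqref{eq:bulk}.
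\end{proof}

\begin{lemma}[Moment matching]
\label{lem:moments}
In the setting of Lemma \ref{lem:spikes}, let $K\ge1$ be an integer. There are a number $\eps\le C^K\omega/w_*$ and two probability measures
\[
\pi_h=(1-\eps)\,\mathbf{d}_{(0,h\omega)}+\eps\,\pi_h',\qquad h\in\{0,1\},
\]
with $\pi_h'$ finitely supported in $\Gamma$, which give the same integral to every polynomial of degree at most $K$ in each variable.
\end{lemma}

\begin{proof}
Let $\varphi_0,\dots,\varphi_K$ be the Lagrange polynomials for the nodes $x_i=i/K$. The denominator of $\varphi_i$ has absolute value $i!(K-i)!/K^K$, and the reciprocals of these numbers sum to $(2K)^K/K!\le(2\ee)^K$. Let $v_i=1-2v_0+v_0x_i$. The value $v=0$ corresponds to $x_*=-(1-2v_0)/v_0$, which is within $1/v_0$ of every node. Consequently,
\[
\sum_i|\varphi_i(x_*)|\le(2\ee/v_0)^K,\qquad\sum_l\sup_{[0,1]}|\varphi_l'|\le K(2\ee)^K .
\]
Define a signed measure on $\Gamma$ by
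\[
\nu=\sum_{i,l}\varphi_i(x_*)\,\{\varphi_l(\omega/w_*)-\varphi_l(0)\}\,\mathbf{d}_{(v_i,\,w_*x_l)} .
\]
Its total variation norm is at most $C^K\omega/w_*$. By interpolation, $\int f\diff\nu=f(0,\omega)-f(0,0)$ for all the polynomials in question. Taking $f=1$ shows that the positive and negative parts $\nu_\pm$ have the same mass $\bar\nu$. It remains to set
\[
\pi_0=\frac{\mathbf{d}_{(0,0)}+\nu_+}{1+\bar\nu},\qquad
\pi_1=\frac{\mathbf{d}_{(0,\omega)}+\nu_-}{1+\bar\nu}.\qedhere
\]
\end{proof}

The last lemma is a form of the method of two fuzzy hypotheses \citep[Section 2.7]{tsybakov2009}. We write $\tau(x)$ for the target, which is either $\xi(x)$ or $\log u(x;n^{-\gamma})$.

\begin{lemma}[Reduction to testing]
\label{lem:test}
Let $\Delta\in(0,1]$ and let $\tau_1-\tau_0\ge2\Delta$. For $h\in\{0,1\}$, consider a random law of $(X,Y)$ with $X$ uniform. Suppose that, with probability at least $0.9$, it belongs to $\cQ$ and satisfies $|\{\tau=\tau_h\}|\ge3/4$. Suppose also that the two marginal laws of the sample are within $0.1$ in total variation. Then every estimator satisfies
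\[
\sup_\cQ\E\int\min\{1,|\wh\tau-\tau|\}\diff P_X\ge\Delta/12 .
\]
\end{lemma}

\begin{proof}
Decide for $h=1$ when $|\{\wh\tau\ge(\tau_0+\tau_1)/2\}|\ge1/2$. Under one of the two priors, this test errs with probability at least $0.45$. With probability at least $0.35$, it errs while the random law has the two stated properties. In that case $|\wh\tau-\tau|\ge\Delta$ on a set of measure at least $1/4$.
\end{proof}

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Let $p=k/n$. The loss is bounded by $\xi_U$. We may therefore assume that $p$ is smaller than a suitable constant and that $\eps_n\le p$, since otherwise \eqref{eq:four} is trivial. The failure of \eqref{eq:pilot} costs at most $\xi_U/n$, which is absorbed by the first term of \eqref{eq:four}. We condition on a first half-sample for which \eqref{eq:pilot} holds. As $\log(1/p)\le L$, the function $\wt t=\log\wt u$ satisfies, for large $n$,
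\begin{equation}
\label{eq:threshold}
|\wt t-t_p|\le1/4\qquad\text{outside }\cE .
\end{equation}

Apply Lemma \ref{lem:ratio} with
\[
U=p^{-1}\I\{T>\wt t(X)\},\qquad U'=p^{-1}\I\{T>\wt t(X)+1\},\qquad z=\ee^{-1/\xi}.
\]
Outside $\cE$, the ratio $g(x)=G(\wt t(x)\mid x)/p=\exp\{(t_p(x)-\wt t(x))/\xi(x)\}$ lies in $[\ee^{-b},\ee^b]$. By Assumption \ref{ass:tail}, $m=g+O(p^\rho)$ and $m'=zg+O(p^\rho)$ there. We can thus take $\Lambda=2\ee^b$ and $\beta=Cp^\rho$. On $\cE$, both $m$ and $m'$ lie in $[0,1/p]$. Moreover,
\[
\E[U^2+U'^2]\le2p^{-2}\,\P(T>\wt t(X))\le Cp^{-2}(p+\eps_n)\le C/p .
\]
The map $\xi\mapsto\ee^{-1/\xi}$ is bi-Lipschitz on $[\xi_L,\xi_U]$. Since $q\ge1$, we get $\|z-\Pi_jz\|_1\le C2^{-js}$, and Lemma \ref{lem:ratio} gives \eqref{eq:four}.

If the threshold is within a factor $2$ of $u(\cdot\,;p)$, then \eqref{eq:quantile} gives $|\wt t-t_p|\le1$ everywhere for small $p$. The same argument then applies with $\cE=\emptyset$.
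\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:minimax}]
Let $\delta=\max\{n^{-r_0},\eps_n^{1/\kappa}\}\le n^{-r}\ee^{C\sqrt L}$. Take $p=\delta^{1/\rho}$ and $k=np$, and let $j$ be the smallest integer with $2^{-js}\le\delta$. Then $k\ge1$, because $r_0<\rho$. We have
\[
2^{jd}/k\le2^d\,\delta^{-d/s-1/\rho}/n\le2^d\delta^2,\qquad\eps_n/p\le\delta^{\kappa-1/\rho}=\delta .
\]
Theorem \ref{thm:four} thus gives $\E\|\wh\xi-\xi\|_1\le C\delta$.

We turn to the quantiles, and condition again on \eqref{eq:threshold}. On each cube of $\cD_j$, let $\bar t$ be a median of $\wt t$ for Lebesgue measure. Set
\[
\cE'=\cE\cup\{|\wt t-\bar t|>1\},\qquad\mathcal F=\cE\cup\{|t_p-\Pi_jt_p|>1/4\}.
\]
As $\|t_p-\Pi_jt_p\|_1\le CL\delta$, we have $|\mathcal F|\le CL\delta$. Outside $\mathcal F$, we have $|\wt t-\Pi_jt_p|\le1/2$. If $\mathcal F$ covers less than half of a cube, then $|\bar t-\Pi_jt_p|\le1/2$ on that cube, and so $\cE'\subset\mathcal F$ within it. Hence $|\cE'|\le2|\mathcal F|\le CL\delta$.

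Apply Lemma \ref{lem:ratio} with the exceptional set $\cE'$, the interval $I=[\ee^{-2b},\ee^{2b}]$, and
\[
U=\I\{|\wt t(X)-\bar t(X)|\le1\},\quad U'=\frac Up\,\I\{T>\bar t(X)\},\quad
z=\exp\frac{\clamp(t_p-\bar t,[-2,2])}{\xi}.
\]
Outside $\cE'$ the clamp is inactive, $m=1$ and $m'=z+O(p^\rho)$. On $\cE'\setminus\cE$ we have $m=m'=0$, and on $\cE$ both lie in $[0,1/p]$. As before, $V\le C/p$. Since $\bar t$ is constant on each cube, $\|z-\Pi_jz\|_1\le CL\delta$. The resulting estimator therefore satisfies $\E\|\wh z-z\|_1\le CL\delta$. Define
\[
\log\wh u=\bar t+\wh\xi\,\log(p\,\wh z\,n^\gamma).
\]
Outside $\cE'$, we have $\bar t+\xi\log(p\,z\,n^\gamma)=t_{n^{-\gamma}}$. By \eqref{eq:quantile}, the error of $\log\wh u$ is there at most $C(L|\wh\xi-\xi|+|\wh z-z|+n^{-\rho})$. The loss on $\cE'$ is at most $2|\cE'|$. The risk is thus at most $CL\delta$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:minimax} and \ref{thm:compact}]
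The design is uniform. Each choice of $\delta$ determines $p$, $P_0$ and $P_1$ through \eqref{eq:pair}. We only use values $\delta\ge n^{-r_0-o(1)}$, so that $p\ge\ee/n$ for large $n$. Let $\tau_h$ be the value of the target when $T$ has law $P_h$. By Lemma \ref{lem:pair}, $\tau_1-\tau_0\ge2\Delta$ for both targets, where $\Delta=\delta/(2b^2)$.

To check Assumption \ref{ass:trees} for a function $f$ that is constant on the cubes of some $\cD_J$, it suffices to find a constant $f_0$ with
\begin{equation}
\label{eq:member}
\|f-f_0\|_q\le M2^{-Js}/2 .
\end{equation}
Indeed, $\|f-\Pi_jf\|_q$ vanishes for $j\ge J$ and is at most $2\|f-f_0\|_q$ for $j<J$.

\paragraph*{The exponent $r_0$.}
We use Assouad's argument. Let $\delta=n^{-r_0}/L$. The parameters of $P_0$ and $P_1$ differ by at most $C_1n^{-r_0}$, for a constant $C_1$. Let $J$ be the largest integer with $C_1n^{-r_0}\le M2^{-Js}/2$. On each cube of $\cD_J$, let the conditional law of $T$ be $P_0$ or $P_1$. By \eqref{eq:member}, all these laws belong to $\cP_c$.

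If two of them differ on a single cube, the Kullback--Leibler divergence between the samples is
\[
n2^{-Jd}\KL(P_0,P_1)\le Cn^{1-r_0d/s}\,\delta^{2+1/\rho}\le CL^{-2}.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$ for large $n$. For $x$ in that cube, the two probabilities of the event $\{|\wh\tau(x)-\tau(x)|\ge\Delta\}$ therefore sum to at least $1/2$. Averaging over all assignments and integrating in $x$ gives a maximal risk of at least $\Delta/4\ge cn^{-r_0}/L$.

\paragraph*{The exponent $sq/(d\kappa_*)$.}
We use the free case of Lemma \ref{lem:spikes} for $\cP$ and the compact case for $\cP_c$. By the previous step, we may assume that $sq/(d\kappa_*)<r_0$. This forces $\kappa_*>q\ge1$, as the compact case requires. Let $K=\lceil\sqrt L\,\rceil$, and let $J$ be the smallest integer with $2^{Jd}\ge n^{1+2/K}$. Then
\[
2^{-Jsq}\ge n^{-sq/d}\,\ee^{-C\sqrt L}.
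\]
Take
\[
\delta=n^{-sq/(d\kappa_*)}\,\ee^{-C_2\sqrt L}.
\]
Let $\pi_0$, $\pi_1$ and $\eps$ be given by Lemma \ref{lem:moments}. Since $\eps\le C^K\delta^{\kappa_*}$, we can choose the constant $C_2$ so large that
\begin{equation}
\label{eq:eps}
\eps\le2^{-Jsq}\,\ee^{-\sqrt L}.
\end{equation}

Under prior $h$, each cube of $\cD_J$ independently draws a point $(v,w)$ from $\pi_h$. If the point lies in $\Gamma$, the cube is a spike, and $T$ has law $Q_{v,w}$ on it. Otherwise $T$ has law $P_h$ on it. All these conditional laws are admissible, with $|\mu|\le1$ in the compact case.

By Markov's inequality, with probability at least $0.9$ the spikes cover a set of measure at most $10\eps\le1/4$. In that case, each of $\mu$ and $\xi$ differs from a constant by at most $CL(10\eps)^{1/q}$ in $L_q$. By \eqref{eq:eps}, condition \eqref{eq:member} holds for large $n$. The law then belongs to the class under consideration, and $\tau=\tau_h$ outside the spikes.

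It remains to compare the two marginal laws of the sample. Under prior $1$, replace $P_1$ by $Q_{0,\omega}$. By Lemma \ref{lem:spikes}(a), this changes the law of the sample by at most $1/n$ in total variation. After this change, and given the design, the responses in different cubes are independent under both priors. The responses in a cube holding $i$ design points have joint law
\[
\int Q_{v,w}^{\otimes i}\diff\pi_h(v,w).
\]
The measure $Q_{v,w}$ is affine in $(v,w)$. Hence the mass that $Q_{v,w}^{\otimes i}$ gives to a fixed set is a polynomial of degree at most $i$. By Lemma \ref{lem:moments}, the displayed law does not depend on $h$ when $i\le K$. The probability that some cube holds more than $K$ points is at most
\[
2^{Jd}\binom n{K+1}2^{-Jd(K+1)}\le n\,(n2^{-Jd})^K\le1/n .
\]
The two marginal laws are thus within $2/n$ in total variation. Lemma \ref{lem:test} bounds the risk from below by $\Delta/12$, which has the required order.
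\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compact}(ii)]
Write $z(x)=\ee^{-1/\xi(x)}\in[z_L,z_U]=[\ee^{-b},\ee^{-a}]$ and $\chi(x)=\ee^{\mu(x)/\xi(x)}\in[\ee^{-b},\ee^b]$. For integers $i\ge0$, Assumption \ref{ass:tail} reads
\[
S(i\mid x)=\chi(x)\,z(x)^i+O\big(z(x)^{(1+\rho)i}\big).
\]
To a polynomial $g(\zeta)=\sum_ig_i\zeta^i$, associate the function $\psi_g(t)=\sum_ig_i\I\{t>i\}$. Then $|\psi_g|\le g^\sharp(1)$ and, dropping the argument $x$ on the right,
\begin{equation}
\label{eq:filter}
\begin{aligned}
\E[\psi_g(T)\mid X=x]&=\chi\,g(z)+O\big(g^\sharp(z^{1+\rho})\big),\\
\E[\psi_g(T-1)\mid X=x]&=z\,\chi\,g(z)+O\big(g^\sharp(z^{1+\rho})\big).
\end{aligned}
\end{equation}

\paragraph*{Choice of the filter.}
Let $\theta=\ee^{\rho a\eta/5}$ and $\delta=n^{-1/\Theta}$, where the constant $C_\eta\ge2$ in $\Theta$ is fixed below. Condition on a first half-sample satisfying \eqref{eq:pilot}. The opposite event costs at most $\xi_U/n$. For each $x$, set
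\[
\wt z=\ee^{-1/\wt\xi},\qquad z_*=\max\{\wt z,z_U^{1+\rho}\},\qquad\ell=\big\lceil\wt\xi\log(1/\delta)/\rho\big\rceil .
\]
Let $R$ be the integer power of $\theta$ that lies in $[\theta z_*,\theta^2z_*)$. Let $f$ be the polynomial of Lemma \ref{lem:filter} for $\theta$, $R$ and $\zeta_0=z_L^{1+\rho}$. It belongs to a finite set of polynomials that depends only on $\eta$, $\rho$, $\xi_L$ and $\xi_U$. Define $g_x=(f/f(\wt z))^\ell$. We apply Lemma \ref{lem:ratio} to
\[
U=\psi_{g_X}(T),\qquad U'=\psi_{g_X}(T-1),\qquad I=[z_L,z_U],
\]
and output $\wh\xi=-1/\log\wh z$.

Note that $\kappa_c-1=\{1-(1+\rho)a/b\}/\rho$. Since $1/b\le\wt\xi\le1/a$, the choice of $\ell$ gives
\begin{equation}
\label{eq:powers}
\theta^\ell\le C\delta^{-\eta/5},\qquad\wt z^{\,\rho\ell}\le\delta,\qquad(z_*/\wt z)^\ell\le C\delta^{-(\kappa_c-1)_+}.
\end{equation}
As $\wt z\le R$ and $z^{1+\rho}\le z_*\le R/\theta$, Lemma \ref{lem:filter} gives
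\begin{equation}
\label{eq:fbounds}
f(\wt z)\ge\wt z/\theta,\qquad0<f(z)\le\theta^3z_*,\qquad f^\sharp(z^{1+\rho})\le\theta z^{1+\rho}\le\theta z_* .
\end{equation}

\paragraph*{The four errors.}
For every $x$, and in particular on $\cE$, relations \eqref{eq:filter} to \eqref{eq:fbounds} yield
\[
|m|+|m'|\le C(\theta^4z_*/\wt z)^\ell\le C\delta^{-(\kappa_c-1)_+-4\eta/5}.
\]
Outside $\cE$, we have $\ell\,|z-\wt z|=O(L^{-1/4})$ by \eqref{eq:pilot}. The finitely many polynomials $f$ are Lipschitz and bounded away from zero on $[z_L,z_U]$. Hence $g_x(z)=1+o(1)$ there, and
\[
g_x^\sharp(z^{1+\rho})\le(\theta^2z^{1+\rho}/\wt z)^\ell\le C(\theta^2\wt z^{\,\rho})^\ell\le C\delta^{1-2\eta/5}.
\]
For large $n$, we can thus take $\Lambda=2\ee^b$ and $\beta=C\delta^{1-2\eta/5}$. Finally,
\[
U^2+U'^2\le2\big(\theta f^\sharp(1)/z_L\big)^{2\ell}\le C\delta^{-(C_\eta-2)}
\]
for a constant $C_\eta$ that depends only on $\eta$, $\rho$, $\xi_L$ and $\xi_U$. This fixes $C_\eta$.

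Let $j$ be the smallest integer with $2^{-js}\le\delta$. Since $\Theta\ge C_\eta+d/s$, the stochastic term in Lemma \ref{lem:ratio} is at most $C\delta$. Since $q\ge1$, we have $\Theta\ge\max\{1,\kappa_c\}\,d/(sq)$, and so $\eps_n\le\delta^{\max\{1,\kappa_c\}}\ee^{C\sqrt L}$. Altogether, the risk is at most $\delta^{1-4\eta/5}\ee^{C\sqrt L}$, which is smaller than $\delta^{1-\eta}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Use \eqref{eq:pair} and Lemma \ref{lem:pair} with $\rho'$ in place of $\rho$. Let $J$ be the smallest integer with $2^{Jd}\ge10n^2$, and take
\[
\delta=c_0\big(2^{-Jsq}L^{-q}\big)^{\rho'/(1+\rho')}
\]
for a small constant $c_0>0$. Then $\delta\ge cL^{-q}n^{-r'}$ and $t_*=O(L)$.

Under hypothesis $1$, let $T$ have law $P_1$ and be independent of the uniform covariate. This law belongs to $\cP_{\mathrm{ind}}(\rho')$ and has tail index $1/(b-\delta)$.

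Under hypothesis $0$, draw the value of $\mu$ independently on each cube of $\cD_J$. It equals $0$ with probability $1-\omega$, and $t_*+\Exp(b-\delta)$ otherwise. Let $T=\mu(X)+\Exp(b)$. Given $\mu$, the conditional law of $Y$ is exactly Pareto with index $1/b=\xi_L$. Moreover,
\[
\E\|\mu\|_q^q\le C\omega L^q\le Cc_0^{1+1/\rho'}\,2^{-Jsq}.
\]
If $c_0$ is small enough, Markov's inequality shows that \eqref{eq:member} holds with probability at least $0.9$. The law then belongs to $\cP_{\mathrm{Par}}(s,q)$.

With probability at least $0.95$, the design points lie in distinct cubes. Given such a design, the responses under hypothesis $0$ are independent, with common law $(1-\omega)P_0+\omega H=P_1$. The two marginal laws of the sample are therefore within $0.05$ in total variation. Lemma \ref{lem:test}, applied with $\Delta=\delta/(2b^2)$, completes the proof.
\end{proof}

\end{document}
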